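# The minimax rate of nonuniform learning with a PDE-based neural network

Claude

*Autonomous unpublished manuscript*

***Abstract*—The neural network governed by a nonlinear diffusion equation was shown by Honda to be nonuniformly learnable in regression, with no rate. We determine the rate. For the sigmoid activation and input dimension $d\ge4$, a single learner competes with every network that has square-integrable weights. Its excess squared risk on $m$ samples is $m^{-(15d+59)/(30d+59)}$ up to logarithmic factors, under every distribution on a bounded domain. No learner attains a larger exponent on any ball of weights. For every Lipschitz activation and every dimension, we also obtain a rate polynomially faster than $m^{-1/2}$.**

***Index Terms*—partial differential equation, neural network, nonuniform learnability, metric entropy, minimax rate.**

## I. Introduction

Neural networks defined by differential equations have been studied widely since the introduction of neural ODEs [3]. In the PDE-based network of Honda [1], [2], both the layers and the nodes form a continuum, and the state diffuses as it passes through the layers. The main theorem of [1] (Theorem V.2 there) asserts that this model is nonuniformly learnable when the loss is Lipschitz and the data are bounded. It does not say how many samples are needed, and [1] leaves that question to future work.

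In this paper, we answer the question for the least squares loss and the sigmoid activation, which are the choices made in [1]. For $d\ge4$, the number of samples needed for accuracy $\varepsilon$ is
$$\varepsilon^{-(30d+59)/(15d+59)}$$
up to logarithmic factors. The upper bound requires no regularity of the weights, no knowledge of their norm, and no assumption that the model is correct. The lower bound holds even when the model is correct and a bound on the norm is known. Both bounds come from finding the exact exponent of the metric entropy of the model. For an arbitrary Lipschitz activation, we prove an upper bound with a weaker exponent, which still improves on $\varepsilon^{-2}$.

## II. Terms and notations

### A. General notations

Let $I=(0,1)$, $I_T=(0,T)\times I$ and $\mathcal H_T=I_T\times I$. The norm and inner product of $L_2(I)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Fix $T,\nu>0$, and put $e_k=\sqrt2\sin k\pi x$ and $\lambda_k=\nu\pi^2k^2$. The Dirichlet heat semigroup $U(t)e_k=e^{-\lambda_kt}e_k$ is contractive and preserves positivity. We write
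$$\mathcal KF(t)=\int_0^tU(t-\tau)F(\tau)\,d\tau .$$

Constants $c,C>0$ may change from line to line. They may depend on $d,T,\nu$, the activation, the loss, the input domain and the weight radius $R$. The notation $a\lessapprox b$ means $a\le Cb\log^CN$, where $N$ is the large parameter under discussion, such as a number of points, $m$, or $2/\varepsilon$.

### B. Gaussian processes

Let $\mathcal N(\varepsilon,B,\|\cdot\|_*)$ denote the covering number of $B$. For a subset $B$ of a Euclidean space of dimension at most $N$, with standard Gaussian vector $\mathbf g$, put
$$W(B)=E\sup_{f\in B}|(\mathbf g,f)|,\qquad \operatorname{rad}B=\sup_{f\in B}(f,f)^{1/2}.$$
Neither quantity changes when $B$ is replaced by its closed absolutely convex hull. We use the following standard facts [4].

* **(G1) Dudley's bound.** For $0\le\varepsilon\le\operatorname{rad}B$, we have $W(B)\le C\varepsilon\sqrt N+C\int_\varepsilon^{\operatorname{rad}B}\sqrt{\log2\mathcal N(x,B)}\,dx$.
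* **(G2) Sudakov's bound and its dual.** We have $\log\mathcal N(\varepsilon,B)\le CW(B)^2/\varepsilon^2$. In any seminorm $\|\cdot\|_*$, the Euclidean unit ball has $\log\mathcal N(\varepsilon)\le C(E\|\mathbf g\|_*)^2/\varepsilon^2$.
* **(G3) Unions.** We have $W(\bigcup_{i\le M}B_i)\le\max_iW(B_i)+C\sqrt{\log M}\max_i\operatorname{rad}B_i$.
* **(G4) Contraction.** If $0\in B$, and $\Phi$ is $L$-Lipschitz with $\Phi(0)=0$, then $W(\Phi(B))\le2LW(B)$.

### C. Entropy and shattering

The uniform entropy of a class $\mathcal C$ is
$$\mathsf H(\varepsilon,\mathcal C)=\sup_P\log\mathcal N(\varepsilon,\mathcal C,L_2(P)),$$
where $P$ ranges over probability measures. The class *$\gamma$-shatters* $\xi_1,\dots,\xi_N$ if there are levels $t_i$ such that, for each $\epsilon\in\{\pm1\}^N$, some $f\in\mathcal C$ satisfies $\epsilon_i(f(\xi_i)-t_i)\ge\gamma$ for all $i$.

Mendelson and Vershynin [5] proved that, for a class bounded by $1$, $\mathsf H(\varepsilon,\mathcal C)$ is at most $C\log(2/\varepsilon)$ times the largest size of a $c\varepsilon$-shattered set. For a uniformly bounded class, it follows that
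$$\gamma\lessapprox N^{-1/p}\text{ for all $\gamma$-shattered $N$-point sets}\quad\Longrightarrow\quad\mathsf H(\varepsilon,\mathcal C)\lessapprox\varepsilon^{-p}.\tag{II.1}$$
We also use the Varshamov–Gilbert bound: $\{\pm1\}^N$ contains at least $e^{N/8}$ points at mutual Hamming distance at least $N/4$.

## III. Related works

Honda studied universal approximation and learnability in classification for this model in [2], and regression in [1]. For neural ODEs with a finite-dimensional state, Marion [6] bounded the generalization gap by $O(m^{-1/4})$ for weights that are Lipschitz in time. Hanson and Raginsky [7] and Huang, Sun and Wu [8] obtained bounds of order $m^{-1/2}$.

Exact exponents are known for shallow networks. Siegel and Xu [9] determined their metric entropy, which leads to the minimax rate $m^{-(d+3)/(2d+3)}$ for ReLU [10], [11]. For deep networks of infinite width, Nakhleh and Nowak [12] gave upper and lower entropy bounds, with a gap between the exponents. We know of no earlier fast rate or minimax lower bound for the PDE-based network.

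Several ideas in our proofs have earlier sources.

1. Lemma V.2 uses Minty's parametrization of monotone maps [13]. It plays the role that partitions with low crossing number [14] play for hyperplanes.
2. Lemma V.3 rests on the stability of differences of convex functions under composition, due to Hartman [15].
3. Section V-C combines layerwise covering as in [16] with adaptive allocation in the manner of Birman and Solomyak [17]. Its second step is related to Maurer's chain rule [18].
4. Section VI uses relaxed controls [19], and nearly orthogonal ridge functions as in [9].
5. The passage from entropy to excess risk is due to Rakhlin, Sridharan and Tsybakov [20].

## IV. Formulation

### A. Overview

Let $\mathcal X\subset\mathbb R^d$ be compact and $\mathcal Y=[-1,1]$. Other bounded label sets are handled by rescaling. Let $\chi_j$ be the indicator of $((j-1)/d,j/d]$, and let $\phi$ be Lipschitz. Given $w\in L_2(\mathcal H_T)$ and an input $\xi=(\xi^1,\dots,\xi^d)$, the network of [1] is
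$$u_t-\nu u_{xx}=\phi\big(\langle w(t,x),u(t)+1\rangle\big),\qquad u|_{\partial I}=0,\qquad u(0)=\sum_j\xi^j\chi_j-1.\tag{IV.1}$$
We work with $v_w=u+1$, which solves
$$v_w=v^0+\mathcal K\big[\phi(\langle w,v_w\rangle)\big],\qquad v^0(t;\xi)=1+\sum_j(\xi^j-1)U(t)\chi_j .\tag{IV.2}$$
The Lipschitz constant of the nonlinearity is integrable in time. Hence Picard iteration converges to a unique solution in $C([0,T];L_2(I))$.

The hypothesis sets are
$$\mathscr F(R)=\big\{\xi\mapsto\langle w_0,u(T;\xi)\rangle:\ \|w_0\|\le R,\ \|w\|_{L_2(\mathcal H_T)}\le R\big\},\qquad\mathscr F=\bigcup_{R>0}\mathscr F(R).$$
Every bounded admissible set in [1] gives a subset of some $\mathscr F(R)$. By *the sigmoid* we mean $\phi(z)=1/(1+e^{-z})$.

### B. Basic estimates

For $a(t)=U(t)\theta$, we have $\|a\|_\infty^2\le2\|a\|\|a_x\|$ and $\int_0^T\|a_x\|^2dt\le\|\theta\|^2/2\nu$. These give the first estimate below, and the second is its dual:
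$$\|U(\cdot)\theta\|_{L_6(I_T)}\le C\|\theta\|,\qquad\|\mathcal KF(t)\|\le C\|F\|_{L_{6/5}(I_T)}.\tag{IV.3}$$
The part of $\mathcal KF(t)$ in the modes $k>K$ has norm at most $\int_0^te^{-\lambda_K(t-\tau)}\|F(\tau)\|\,d\tau$. This is bounded by
$$C\min\big\{K^{-1}\|F\|_{L_2(I_T)},\ K^{-2}\|F\|_\infty\big\}.\tag{IV.4}$$

Let $\mathcal W$ be the ball of radius $R$ in $L_2(\mathcal H_T)$. By Gronwall's inequality, $v_w(t;\xi)\in L_2(I)$ and the source $\phi(\langle w,v_w\rangle)\in L_2(I_T)$ are bounded and Lipschitz in $\xi\in\mathcal X$, uniformly in $w\in\mathcal W$ and $t$. Moreover,
$$\|v_w(t;\xi)-v_w(t';\xi)\|\le C|t-t'|^{1/10}.\tag{IV.5}$$
Indeed, the part of $u$ in the modes $k>K$ has norm $O(K^{-1/2})$. By (IV.1), the remaining part moves by $O(K^2|t-t'|^{1/2})$. Optimizing over $K$ gives (IV.5).

Let $\mathbb D=\{1,2,4,\dots\}$, and let $s_w(t,x)$ be the least $s\in\mathbb D$ with $s\ge\|w(t,x)\|$. Then
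$$\|s_w\|_{L_2(I_T)}+\|s_w^{5/3}\|_{L_{6/5}(I_T)}\le C.\tag{IV.6}$$

### C. Our approach

For $w\in\mathcal W$, define its set of *features*
$$\mathcal L_w=\{\xi\mapsto\langle\theta,v_w(t;\xi)\rangle:\ \|\theta\|\le1,\ 0\le t\le T\}.$$
Let $\mathcal G_w$ be the pointwise closed absolutely convex hull of
$$\{s^{-5/3}\phi(sg):\ s\in\mathbb D,\ g\in\mathcal L_w\}.$$
We first bound the entropy of $\mathcal G_w$ for fixed $w$. We then show that varying $w$ costs only logarithmic factors.

For the sigmoid, the answer is governed by the number
$$\frac{59}{30}=\frac53+\frac12-\frac15 .$$
The term $5/3$ comes from (IV.3), which limits the influence of steep neurons. The term $1/2$ appears because a steep neuron varies only near a level set of its feature. The term $1/5$ measures how many different level sets survive the diffusion.

## V. Nonuniform learnability

### A. Learnability

For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ and a sample $S\sim\mathcal D^m$, write $L_{\mathcal D}$ and $L_S$ for the risk and the empirical risk.

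**Definition V.1** ([21]). *A learner $A$ learns $\mathscr F$ nonuniformly with sample complexity $m(\varepsilon,\delta,h)$ if, for all $h\in\mathscr F$, all $\mathcal D$ and all $m\ge m(\varepsilon,\delta,h)$, we have $L_{\mathcal D}(A(S))\le L_{\mathcal D}(h)+\varepsilon$ with probability at least $1-\delta$.*

Put $\beta=59/30$ for the sigmoid, and $\beta=2/3$ for any other Lipschitz activation. Define
$$\kappa=\frac{\beta}{\max\{d,4\}}<\frac12,\qquad\frac1p=\frac12+\kappa,\qquad r=\frac2{2+p}>\frac12 .$$
For $d\ge4$, this gives
$$r=\frac{15d+59}{30d+59}\ \text{ for the sigmoid},\qquad r=\frac{3d+4}{6d+4}\ \text{ otherwise}.$$

**Theorem V.1 (main theorem).** *Let $\phi$ be Lipschitz and $m\ge2$.*

*(i) Let the loss be Lipschitz on bounded sets. For every $R$ and $\mathcal D$, with probability at least $1-\delta$,*
$$\sup_{h\in\mathscr F(R)}|L_S(h)-L_{\mathcal D}(h)|\le C\sqrt{\log(2/\delta)/m}.$$
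*Consequently, structural risk minimization learns $\mathscr F$ with $m(\varepsilon,\delta,h)\le C_h\varepsilon^{-2}\log(2/\delta)$.*

*(ii) For the squared loss, there is a learner $A$, independent of $R$ and $\delta$, with the following property. For every $R$ and $\mathcal D$, with probability at least $1-\delta$,*
$$L_{\mathcal D}(A(S))\le\inf_{h\in\mathscr F(R)}L_{\mathcal D}(h)+Cm^{-r}\log^Cm+C\frac{\log(2/\delta)}m .$$
*Its output is a convex combination of networks clipped to $[-1,1]$. For the sigmoid, the output can instead be taken in $\mathscr F$.*

*(iii) Let $\phi$ be the sigmoid, let $d\ge4$, and let $\mathcal X$ have an interior point. For every $R>0$, every sufficiently large $m$ and every learner $A$, there is a distribution $\mathcal D$ with regression function $h\in\mathscr F(R)$ such that, for the squared loss,*
$$L_{\mathcal D}(A(S))\ge L_{\mathcal D}(h)+c\,m^{-r}\log^{-C}m$$
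*with probability at least $1/2$.*

The underlying entropy estimate is the following.

**Theorem V.2.** *For every $R>0$, $\mathsf H(\varepsilon,\mathscr F(R))\lessapprox\varepsilon^{-p}$. Under the assumptions of (iii), $p=30d/(15d+59)$, and also $\varepsilon^{-p}\lessapprox\mathsf H(\varepsilon,\mathscr F(R))$ for small $\varepsilon$.*

This section proves the upper bounds, and Section VI proves the lower bounds. If $d<4$, we append input coordinates on which $v^0$ does not depend. We may therefore assume $d\ge4$.

### B. Covering numbers for a fixed trajectory

Fix $w\in\mathcal W$ and points $\xi_1,\dots,\xi_N\in\mathcal X$, with $N$ large. Put $v=v_w$, $\eta=N^{-1/d}$ and $|f|_\infty=\max_i|f(\xi_i)|$.

**Lemma V.1.** *Let $y_1,\dots,y_M\in L_2(I)$ have norm at most $A$. Suppose that, for each $K\ge1$, they all lie within $AK^{-b}$ of a subspace of dimension at most $K+d+1$. Then, for $\varepsilon\le1$, the unit ball of $L_2(I)$ with the seminorm $\max_i|\langle\theta,y_i\rangle|$ satisfies*
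$$\log\mathcal N(A\varepsilon)\le C\varepsilon^{-2/(2b+1)}\log(2M/\varepsilon).$$

*Proof.* Cover the unit ball of the subspace by a volume argument, and that of its orthogonal complement by the dual bound in (G2). The total entropy is at most $CK\log(C/\varepsilon)+CK^{-2b}\varepsilon^{-2}\log2M$. Take $K=\lceil\varepsilon^{-2/(2b+1)}\rceil$. ∎

We use the subspaces spanned by $e_1,\dots,e_K$, $1$ and the $U(t)\chi_j$. By (IV.4), the vectors $v(t;\xi_i)$ admit $b=1$ in general, and $b=2$ for the sigmoid. Discretizing time by (IV.5), we obtain
$$\log\mathcal N(\varepsilon,\mathcal L_w,|\cdot|_\infty)\le C\varepsilon^{-\alpha}\log(2N/\varepsilon),\tag{V.1}$$
where $\alpha=2/3$ in general and $\alpha=2/5$ for the sigmoid.

Next we arrange the points in small groups. Call $(y_i)\in(\mathbb R^d)^N$ *monotone* if $(y_i-y_j)\cdot(\xi_i-\xi_j)\ge0$ for all $i,j$.

**Lemma V.2.** *There is a probability measure $\mu$ on sets $G$ of $d+2$ indices with the following properties. The points of each $G$ have diameter at most $C\eta$. Each index belongs to $G$ with probability at most $C/N$. Every monotone family satisfies*
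$$E_\mu\sum_{i,j\in G}(y_i-y_j)\cdot(\xi_i-\xi_j)\le C\eta^2\max_i|y_i|.$$

*Proof.* First fix a monotone family with all $|y_i|\le1$. The points $\xi_i+y_i$ lie in a fixed cube. Divide it into at most $N/(2d+4)$ cubes of diameter at most $C\eta$. Within each of them, form as many disjoint groups of size $d+2$ as possible. At least $N/2$ indices are used. Within a group,
$$|\xi_i-\xi_j|^2+2(y_i-y_j)\cdot(\xi_i-\xi_j)\le|\xi_i+y_i-\xi_j-y_j|^2\le C\eta^2 .$$
The uniform measure on these groups therefore has all three properties for this family.

The measures with the first two properties form a compact convex set, and so do the monotone families with $|y_i|\le1$. The expectation is bilinear. The minimax theorem gives one measure that works for all families. ∎

For each $G$, choose a unit vector $(c_{G,i})_{i\in G}$ such that
$$D_Gf=\sum_{i\in G}c_{G,i}f(\xi_i)$$
vanishes on affine functions. This is possible because $|G|=d+2$. We regard $Df=(D_Gf)_G$ as an element of $L_2(\mu)$, whose norm is written $\|\cdot\|_\mu$. The range of $D$ has dimension at most $N$.

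**Lemma V.3.** *Let $\phi$ be the sigmoid, $g\in\mathcal L_w$, $s\ge1$ and $z_i=sg(\xi_i)$. Then*
$$E_\mu\sum_{i,j\in G}(\phi(z_i)-\phi(z_j))(z_i-z_j)\le Cs\eta^2 .$$

*Proof.* For $f:\mathbb R^d\to\mathbb R$, let $[f]$ be the infimum of $\operatorname{Lip}f_1+\operatorname{Lip}f_2$ over decompositions $f=f_1-f_2$ into convex functions. This is a seminorm. Its unit ball is pointwise closed by Arzelà–Ascoli, so it satisfies the triangle inequality for integrals.

If $\psi$ is convex and $1$-Lipschitz, then $\psi(f_1-f_2)+f_1+f_2$ is convex. Indeed, it is a supremum of functions $(1+a)f_1+(1-a)f_2+b$ with $|a|\le1$. Hence $[\psi\circ f]\le3[f]$. For $\psi(z)=\log(1+e^z)$, both $\psi$ and $\phi+\psi$ are convex, with Lipschitz constants at most $1$ and $5/4$. Thus $[\phi\circ f]\le7[f]$.

Induction along the Picard iteration for (IV.2), followed by passage to the limit, now gives
$$[\langle\theta,v(t;\cdot)\rangle]\le\|\theta\|\exp\Big(7\int_0^t\|w(\tau)\|_{L_2(I\times I)}\,d\tau\Big).$$
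So $sg=f_1-f_2$, with $f_1,f_2$ convex and $Cs$-Lipschitz.

Choose subgradients $y_i^k\in\partial f_k(\xi_i)$, and put $y_i=\phi(z_i)y_i^1+(1-\phi(z_i))y_i^2$. Since $0<\phi<1$,
$$y_i\cdot(\xi_j-\xi_i)\le\phi(z_i)(z_j-z_i)+f_2(\xi_j)-f_2(\xi_i).$$
Adding the same inequality with $i$ and $j$ exchanged gives
$$(y_i-y_j)\cdot(\xi_i-\xi_j)\ge(\phi(z_i)-\phi(z_j))(z_i-z_j)\ge0.$$
Since $|y_i|\le Cs$, Lemma V.2 completes the proof. ∎

**Lemma V.4.** *For $1\le s\le N^3$, we have $W(\{D\phi(sg):g\in\mathcal L_w\})\lessapprox s^{5/3}\eta^\beta$.*

*Proof.* For any Lipschitz $\phi$, this set has radius at most $Cs\eta$. By (V.1) and (G1), its width is $\lessapprox s\eta^{2/3}$. It remains to treat the sigmoid.

*Step 1: the radius.* Put
$$\Theta(a,b)=\phi(a+b)-\phi(a)-\phi'(a)b,\qquad q(a,b)=b\,(\phi(a+b)-\phi(a)).$$
The sigmoid satisfies $|\phi''|,|\phi'''|\le\phi'$ and $\phi'(a+y)\le e^{|y|}\phi'(a)$. Taylor's formula with integral remainder gives
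$$|\Theta|,|\partial_a\Theta|\le q\le|b|\min\{1,|b|\},\qquad|\partial_b\Theta|\le\min\{1,|b|\},\qquad q(a',b)\le e^{|a-a'|}q(a,b).\tag{V.2}$$
Choose a base index $o$ in each $G$. For $z=sg$,
$$D_G\phi(z)=\phi'(z_o)D_Gz+\sum_{i\in G}c_{G,i}\Theta(z_o,z_i-z_o).\tag{V.3}$$

Set $\zeta=\min\{1,s\eta\}$ and $\rho=s\eta^{3/2}\zeta^{1/2}$. Then $s\eta^2\le\rho\le s^{3/2}\eta^2$. Since $|z_i-z_o|\le Cs\eta$, the quantity $q_G=\sum_{i\in G}q(z_o,z_i-z_o)$ is at most $Cs\eta\zeta$. Its mean is at most $Cs\eta^2$ by Lemma V.3. Therefore
$$\|q_G\|_\mu\le C\rho,\qquad\|D\phi(z)\|_\mu\le\|Dz\|_\mu+C\rho .\tag{V.4}$$

Let $Y(t)^2=E_\mu\|D_Gv(t)\|^2$. Apply $D$ to (IV.2), noting that $Dv^0=0$. Minkowski's inequality, positivity of the heat kernel and (V.4) yield
$$Y(t)\le\int_0^t\|w(\tau)\|_{L_2(I\times I)}Y(\tau)\,d\tau+C\eta^2\|\mathcal K[s_w^{3/2}](t)\| .$$
By (IV.3), (IV.6) and Gronwall's inequality, $Y(t)\le C\eta^2$. Hence $\|D\phi(sg)\|_\mu\le C\rho$ for all $g\in\mathcal L_w$.

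*Step 2: the entropy.* Fix $t$, and define three seminorms on $L_2(I)$:
$$\|\theta\|_0=\max_i|\langle\theta,v(t;\xi_i)\rangle|,\qquad\|\theta\|_1=\max_{G,\ i,j\in G}|\langle\theta,v(t;\xi_i)-v(t;\xi_j)\rangle|,\qquad\|\theta\|_2=\|\langle\theta,Dv(t)\rangle\|_\mu .$$
Here $G$ ranges over the support of $\mu$. The features $g,g'$ given by $\theta,\theta'$ satisfy
$$\|D\phi(sg)-D\phi(sg')\|_\mu\le Cs\big(\rho\|\theta-\theta'\|_0+\zeta\|\theta-\theta'\|_1+\|\theta-\theta'\|_2\big).$$
When $s\|\theta-\theta'\|_0\le1$, this follows from (V.2)–(V.4) and $\|Dz\|_\mu\le C\rho$. Otherwise it follows from the radius bound.

Up to logarithms, the entropies of the unit ball at scale $x$ in these seminorms are at most $x^{-2/5}$, $(\eta/x)^{2/3}$ and $(\eta^2/x)^2$, respectively. The first two bounds follow from Lemma V.1 and (IV.4), with $(A,b)=(C,2)$ and $(C\eta,1)$. The third follows from (G2) and $Y(t)\le C\eta^2$.

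For $N^{-1/2}\le\varepsilon\le1$, the entropy of our set at scale $\rho\varepsilon$ is therefore
$$\lessapprox\Big(\frac s\varepsilon\Big)^{2/5}+\Big(\frac{s\zeta\eta}{\rho\varepsilon}\Big)^{2/3}+\Big(\frac{s\eta^2}{\rho\varepsilon}\Big)^2\le3s^{2/5}\varepsilon^{-2},$$
where we used $s\zeta\eta/\rho\le s^{1/2}$. By (IV.5), letting $t$ vary adds only $C\log N$. Now (G1) bounds the width by $\rho s^{1/5}$, up to logarithms. Since $\zeta^{1/2}\le(s\eta)^{7/15}$, we have $\rho s^{1/5}\le s^{5/3}\eta^{59/30}$. ∎

**Lemma V.5.** *Uniformly in $w\in\mathcal W$, we have $\mathsf H(\varepsilon,\mathcal G_w)\lessapprox\varepsilon^{-p}$.*

*Proof.* The generators of $\mathcal G_w$ with $s>N^3$ are bounded by $CN^{-2}$, so they contribute at most $CN^{-3/2}$ to $W(D\mathcal G_w)$. Summing Lemma V.4 over the other $s\in\mathbb D$ gives $W(D\mathcal G_w)\lessapprox\eta^\beta=N^{-\kappa}$.

Suppose that $\mathcal G_w$ $\gamma$-shatters the points. By convexity and symmetry, the levels can be taken to be zero. Write $(\mathbf g,Df)=\sum_iX_if(\xi_i)$. The variances of the centered Gaussian variables $X_i$ sum to $1$, and each is at most $C/N$. Hence
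$$W(D\mathcal G_w)\ge\gamma\sum_iE|X_i|\ge c\gamma\sqrt N.$$
Thus $\gamma\lessapprox N^{-1/2-\kappa}$, and (II.1) applies. ∎

### C. Proof of the upper bound in Theorem V.2

Let $\mathscr F(R)$ $\gamma$-shatter $\xi_1,\dots,\xi_N$, with $N$ large. We regard all functions of $\xi$ as elements of $L_2(P)$, where $P$ is uniform on these points. Put $n=\lfloor c_0N/\log N\rfloor$, with $c_0$ small, and $H=n^{1/4}$. Define the *size* of a set by
$$\operatorname{sz}B=W(B)+\sqrt H\operatorname{rad}B .$$
Size is homogeneous and subadditive. By (G3), a union of $e^{CH}$ sets has size at most a constant times the largest of their sizes.

A *body* is a compact absolutely convex set containing the cube $\{|f|_\infty\le1/N\}$. This cube has size at most $2N^{-1/2}$. The body *generated* by a set is the smallest body containing it. Write $\|\cdot\|_B$ for the norm whose unit ball is $B$. For an $L_2(I)$-valued function $V(t;\xi)$, put
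$$\|V(t)\|_B=\sup_{\|\theta\|\le1}\|\langle\theta,V(t)\rangle\|_B,\qquad\|V\|_{B,\Lambda}^2=\int_0^Te^{-2\Lambda t}\|V(t)\|_B^2\,dt .$$
The constant $\Lambda\ge1$ is chosen in Step 3. The constants in Steps 1 and 2 do not depend on it.

Fix a reference weight $\tilde w\in\mathcal W$, and put $\mathcal G=\mathcal G_{\tilde w}$. For $w\in\mathcal W$, decompose
$$v_w=v^0+\mathcal KF_w+\mathcal KE_w,\qquad F_w=\phi(\langle w,v_{\tilde w}\rangle),\qquad E_w=\phi(\langle w,v_w\rangle)-F_w.\tag{V.5}$$
Note that $F_w(t,x)\in s_w(t,x)^{5/3}\mathcal G$.

**Step 1.** *There are a body $B_0$ with $\operatorname{sz}B_0\lessapprox n^{-\kappa}$ and a partition of $\mathcal W$ into at most $2^{Cn}$ parts such that $\|\mathcal K(F_w-F_{w'})\|_{B_0,\Lambda}\le C$ whenever $w,w'$ lie in the same part.*

For $0\le k\le n$, Lemma V.5 covers $\mathcal G$ by $2^k$ balls of radius $\varepsilon_k\lessapprox(k+1)^{-1/2-\kappa}$. Put
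$$\Delta_k=\{f\in2\mathcal G:\|f\|_{L_2(P)}\le2\varepsilon_k\},$$
so that $\Delta_0=2\mathcal G$. By (G1),
$$\operatorname{sz}\Delta_k\lessapprox(k+1)^{-\kappa}+n^{1/8}(k+1)^{-1/2-\kappa}.$$
Let $B_0$ be generated by the sets $((k+1)/n)^{5/8}\Delta_k$, $0\le k\le n$. Since $\kappa<1/2$, its size is $\lessapprox n^{-\kappa}$.

At level $j\ge0$, divide $I_T$ into $4^j$ equal time slabs, and each slab into $2^j$ equal boxes $Q$. Let $\psi_{Q,0},\psi_{Q,1}$ be an orthonormal basis of the functions on $Q$ that are constant in time and affine in $x$. Let $\Pi_j$ be the orthogonal projection onto the span of all these functions at level $j$, and let $\Pi_{-1}=0$.

Put $M_w(Q)=c\int_Qs_w^{5/3}$, with $c$ chosen so that $M_w(I_T)\le1$ for all $w\in\mathcal W$. Put $k_Q=\lfloor nM_w(Q)/(j+1)^3\rfloor$. Then
$$\int_Q\psi_{Q,\iota}F_w\ \in\ C8^{j/2}M_w(Q)\,\mathcal G\ \subset\ C8^{j/2}(j+1)^3\frac{k_Q+1}n\,\mathcal G .$$
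We record all the integers $k_Q$. For each $Q$ and $\iota$, we also record one of the $2^{k_Q}$ covering balls, dilated by the last factor, that contains this coefficient. The number of possible records is at most
$$\prod_{j\ge0}\big(4(8^j+1)\big)^{n/(j+1)^3}\le2^{Cn}.$$

Suppose that $w$ and $w'$ have the same record. Then the difference of their coefficients has $B_0$-norm at most
$$d_Q=C8^{j/2}(j+1)^3\big(M_w(Q)+M_{w'}(Q)\big)^{3/8}.$$
For $k_Q\ge1$, this follows from the second inclusion above and the definition of $B_0$. For $k_Q=0$, it follows from the first inclusion, $2\mathcal G\subset n^{5/8}B_0$, and $n(M_w(Q)+M_{w'}(Q))\le2(j+1)^3$. Hölder's inequality over the $8^j$ boxes gives
$$\Big(\sum_{Q\text{ at level }j}d_Q^2\Big)^{1/2}\le C(j+1)^32^{15j/8}.\tag{V.6}$$

Now fix $t$ and $\|\theta\|\le1$. Put $a(\tau)=U(t-\tau)\theta$ for $\tau<t$, and $a(\tau)=0$ otherwise. Then
$$\langle\theta,\mathcal K(F_w-F_{w'})(t)\rangle=\sum_{j\ge0}\int_{I_T}\big((\Pi_j-\Pi_{j-1})a\big)(F_w-F_{w'}).$$
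If $t$ lies in slab $l(t)$ of level $j$, then
$$\|(\Pi_j-\Pi_{j-1})a\|_{L_2(\text{slab }l)}\le\frac{C2^{-j}}{1+|l-l(t)|}.$$
For $|l-l(t)|<8$, this follows from $\|a(\tau)\|\le1$. For the other slabs, it follows from Poincaré's inequality on each box and the bound $\|a_\tau\|+\|a_{xx}\|\le C/|t-\tau|$.

Expand in the $\psi_{Q,\iota}$, apply Cauchy–Schwarz within each slab, and then apply Young's convolution inequality in $l$. Integration in $t$ contributes another factor $C2^{-j}$, and the convolution kernel has sum $O(j+1)$. By (V.6),
$$\|\mathcal K(F_w-F_{w'})\|_{B_0,\Lambda}\le C\sum_{j\ge0}4^{-j}(j+1)^42^{15j/8}\le C .$$

**Step 2.** *For every body $B$, there is a body $B'$ with*
$$\operatorname{sz}B'\le C\operatorname{sz}B+Cn^{-\kappa}\log^CN$$
*such that $\|v_w-v_{\tilde w}\|_{B,\Lambda}\le1$ implies*
$$\|\mathcal KE_w\|_{B',\Lambda}\le C\Lambda^{-1/2},\qquad\|\mathcal KE_w(T)\|_{B'}\le Ce^{\Lambda T}.\tag{V.7}$$

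By (V.1), $\mathcal L_{\tilde w}$ has a net $\widehat{\mathcal L}\subset\mathcal L_{\tilde w}$ of cardinality at most $e^H$ and $|\cdot|_\infty$-radius $\bar\varepsilon\lessapprox H^{-1/\alpha}$. Let
$$B_1=\{f\in\mathcal L_{\tilde w}-\mathcal L_{\tilde w}:|f|_\infty\le\bar\varepsilon\}.$$
By (G1), $\operatorname{sz}B_1\lessapprox H^{1/2-1/\alpha}$. This is $n^{-1/2}$ for the sigmoid. Otherwise it is $n^{-1/4}$, and then $\kappa\le1/6$. In both cases it is at most $n^{-\kappa}$.

Let $B_2$ be generated by $B\cup B_1$. Let $B'$ be generated by the sets
$$\Big\{\frac{\phi(s\hat g+ss'f)-\phi(s\hat g)}{ss'}:f\in B_2\Big\},\qquad\hat g\in\widehat{\mathcal L},\quad s,s'\in\mathbb D\cap[1,N^3].$$
There are at most $e^{CH}$ such sets, so (G3) and (G4) give the asserted size. In particular, the coefficient of $\operatorname{sz}B$ contains no logarithm.

Put $y(t)=\|v_w(t)-v_{\tilde w}(t)\|_B$. Since $B$ is a body, $y(t)\le CN$. Consider a point $(t,x)$ with $s=s_w(t,x)\le N^3$, and write $w(t,x)=s\theta$. Choose $\hat g\in\widehat{\mathcal L}$ nearest to $\langle\theta,v_{\tilde w}(t)\rangle$, and choose the least $s'\in\mathbb D$ with $s'\ge1+y(t)$. Both $\langle\theta,v_w(t)\rangle$ and $\langle\theta,v_{\tilde w}(t)\rangle$ lie in $\hat g+s'B_2$. Therefore
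$$\|E_w(t,x)\|_{B'}\le2ss'\le4s_w(t,x)(1+y(t)).$$

Where $s_w>N^3$, we use instead $|E_w|_\infty\le Cs_w\le CN^{-2}s_w^{5/3}$, together with (IV.3) and (IV.6). Altogether,
$$\|\mathcal KE_w(t)\|_{B'}\le C+4\int_0^t\|s_w(\tau)\|(1+y(\tau))\,d\tau .$$
The function $e^{-\Lambda\tau}\|s_w(\tau)\|(1+y(\tau))$ has $L_1$-norm at most $C$, by Cauchy–Schwarz. The function $e^{-\Lambda t}$ has $L_2$-norm at most $\Lambda^{-1/2}$. Young's inequality gives the first bound in (V.7), and taking $t=T$ gives the second.

**Step 3: iteration.** Suppose that $\mathcal W$ is divided into cells. Suppose that each cell has a member $\tilde w$ and a body $B$ of size at most $b$ such that $\|v_w-v_{\tilde w}\|_{B,\Lambda}\le1$ throughout the cell. Initially this holds with one cell, a cube $B=\{|f|_\infty\le C\}$, and $b=C\sqrt N$.

Refine each cell by Step 1. For $w,w'$ in the same new cell, (V.5) gives
$$v_w-v_{w'}=\mathcal K(F_w-F_{w'})+\mathcal KE_w-\mathcal KE_{w'}.$$
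The hypothesis thus holds in each new cell, with any member as reference and with the body $CB_0+C\Lambda^{-1/2}B'$. Fix $\Lambda$ so large that the size of this body is at most $b/2+Cn^{-\kappa}\log^CN$. After $C\log N$ refinements, there are at most $2^{Cn\log N}$ cells, and $b\lessapprox n^{-\kappa}$.

Apply (V.5) once more in each final cell. By (IV.3), (IV.6) and (V.7), every hypothesis from that cell is a sum of three terms: an affine function with bounded coefficients, an element of $C\mathcal G$, and an element of $CB'$. Each of these three sets has a cover by $2^{Cn}$ balls of radius $\lessapprox n^{-1/2-\kappa}$. This follows from a volume argument, Lemma V.5 and (G2), respectively.

Hence $\mathscr F(R)$ is covered by $2^{Cn\log N}$ balls of radius $\lessapprox N^{-1/p}$. For small $c_0$, their number is less than $e^{N/8}$. On the other hand, shattering provides $e^{N/8}$ hypotheses at mutual distance at least $\gamma$. Therefore $\gamma\lessapprox N^{-1/p}$, and (II.1) completes the proof. ∎

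### D. Proof of Theorem V.1 (i) and (ii)

Since $p<2$, the entropy integral
$$J(x)=\int_0^x\sqrt{1+\mathsf H(\varepsilon,\mathscr F(R))}\,d\varepsilon$$
is finite. Symmetrization, contraction, Dudley's bound and the bounded differences inequality give the uniform estimate in (i). Applying structural risk minimization [21, Chapter 7] to $\mathscr F(1),\mathscr F(2),\dots$ gives the rest of (i).

For (ii), clip the members of $\mathscr F(R)$ to $[-1,1]$. This increases neither the entropy nor the squared loss. We apply [20, Theorem 1] to the clipped class. For any $\varepsilon>0$, it provides an estimator that does not depend on $\delta$ and is a convex combination of members of the class. With probability at least $1-\delta$, its excess risk is at most
$$C\Big(\frac{\mathsf H(\varepsilon,\mathscr F(R))+\log(2/\delta)}m+\gamma\sqrt{x_*}+\frac{J(C\gamma)}{\sqrt m}\Big),\qquad\gamma^2=\varepsilon^2+x_*+\frac{\log(2/\delta)+\log\log m}m .$$
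Here $x_*$ is the fixed point of a sub-root upper bound for the empirical Rademacher averages of the squared differences $(f-g)^2$ with empirical mean at most $x$.

By contraction and Dudley's bound, we may take $x_*=CJ(\sqrt{x_*})/\sqrt m$. Theorem V.2 then gives $x_*\lessapprox m^{-r}$. Since $J$ is concave and $\gamma\ge\sqrt{x_*}$, the last two terms in the risk bound are at most $C\gamma^2$. The choice $\varepsilon=m^{-r/2}$ proves (ii) when $R$ is known.

To remove the dependence on $R$, compute these estimators for $R=1,\dots,m$ on half of the sample. Combine them on the other half by Audibert's star algorithm [22]. With probability at least $1-\delta$, it returns a convex combination whose risk exceeds that of the best candidate by at most $C\log(m/\delta)/m$; see [20, (9)]. For each fixed $R$, the finitely many small values of $m$ are absorbed into $C$.

For the sigmoid, Section VI-B shows that $\mathscr F$ is dense in $C(\mathcal X)$. Replacing the output by a member of $\mathscr F$ within uniform distance $1/m$ changes its risk by $O(1/m)$. ∎

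## VI. Evaluation of the rate

We now show that the exponent cannot be increased. Throughout this section, $\phi$ is the sigmoid and $\sigma=\phi-1/2$. The function $\sigma$ is odd.

### A. Relaxed networks

A *relaxed network* is (IV.1) with the source replaced by a finite sum
$$\frac12+\sum_jb_j(t,x)\,\sigma(\langle\theta_j(t),v(t)\rangle),\qquad\sum_j|b_j|\le1,\qquad v=u+1,$$
where the $b_j$ and $\theta_j$ are bounded and measurable. Its *cost* is $\int_{I_T}\sum_j|b_j|\|\theta_j\|^2$.

**Lemma VI.1.** *The state of a relaxed network of cost at most $R^2$ is a limit in $L_2(I)$, uniformly in $t$ and $\xi$, of states $v_w$ with $w\in\mathcal W$.*

*Proof.* Divide $I$ into $M$ equal intervals $I'$. For each $t$, place in $I'$ disjoint subintervals of lengths $\int_{I'}b_j^\pm(t,x)\,dx$. Put $w(t,x)=\pm\theta_j(t)$ on them, and $w(t,x)=0$ elsewhere. Then $\|w\|_{L_2(\mathcal H_T)}^2$ equals the cost.

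Evaluate both sources along the relaxed solution. Their difference is bounded by $1$ and has mean zero on each $I'$. Its $k$th sine coefficient is therefore $O(k/M)$. By (IV.4), its image under $\mathcal K$ tends to zero uniformly as $M\to\infty$. Gronwall's inequality finishes the proof. ∎

### B. Storing and reading functions

We say that $f(\xi)$ is *readable with norm $A$* at time $t$ if $f=\langle\theta,v(t;\cdot)\rangle$ for some $\theta$ with $\|\theta\|\le A$.

For $i=1,2,3$, let $V_i$ be the closed span of the $e_k$ with $k$ an odd multiple of $2^id$. These spaces are mutually orthogonal and invariant under $U(t)$. They are also orthogonal to $1$ and to every $\chi_j$. All our coefficients $b_j(t,\cdot)$ will lie in these spaces. For $k$ not divisible by $2d$, we then have
$$\langle e_k,v(t)\rangle=e^{-\lambda_kt}\sum_j\xi^j\langle\chi_j,e_k\rangle+\langle1,e_k\rangle(1-e^{-\lambda_kt})\Big(1+\frac1{2\lambda_k}\Big).$$

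The numbers $k\langle\chi_j,e_k\rangle$ and $k\langle1,e_k\rangle$ take the same values at $k=1$ and $k=2d+1$. The function $(e^{\lambda t}-1)(1+\frac1{2\lambda})$ is strictly increasing in $\lambda$. A combination of these two modes therefore reads the constant $1$.

The matrix $(\langle\chi_j,e_k\rangle)_{j,k\le d}$ is invertible, because its columns are nonzero multiples of the orthogonal vectors $(\sin\frac{k\pi(2j-1)}{2d})_j$. Consequently, on $[T/2,T]$, every affine function $c_0+c\cdot\xi$ is readable with norm $C(|c_0|+|c|)$.

**Lemma VI.2.** *For $i\in\{1,2,3\}$ and $K\in\mathbb N$, there are $b_1,\dots,b_K\in V_i$ with disjoint supports, $|b_l|\le1$ and $\int_I|b_l|\le1/K$, with the following property. Suppose that the only source in $V_i$ is $\sum_lb_l(x)F_l(\xi)$, applied during $[t_0,t_0+K^{-2}]$. Then, throughout $[t_0+K^{-2},t_0+2K^{-2}]$, every function $\sum_ly_lF_l$ is readable with norm $CK^{5/2}|y|$ by a vector in $V_i$.*

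*Proof.* The modes of $V_i$ form a complete orthogonal system on $(0,1/(2^{i+1}d))$, and extend to $I$ by reflections. Divide this interval into $K$ equal parts. Place a rescaled copy of a fixed smooth bump in each part, and extend it by the same reflections to obtain $b_l$.

Every $\psi=\sum_lc_lb_l$ satisfies $\|\psi\|^2\asymp|c|^2/K$ and $\|\psi_x\|\le CK\|\psi\|$. Jensen's inequality in the sine expansion gives $\langle\psi,U(\tau)\psi\rangle\ge c\|\psi\|^2$ for $\tau\le2K^{-2}$.

Now $(\langle b_k,v(t)\rangle)_k=\mathsf M(t)(F_l)_l$, where
$$\mathsf M_{kl}(t)=\int_{t_0}^{t_0+K^{-2}}\langle b_k,U(t-\tau)b_l\rangle\,d\tau .$$
This symmetric matrix has least eigenvalue at least $cK^{-3}$. The vector $\theta=\sum_k(\mathsf M(t)^{-1}y)_kb_k$ has the required properties. ∎

We call this operation a *stage with $K$ channels*. Suppose that $F_l=\sum_jc_{lj}\sigma(z_{lj})$, where $\sum_j|c_{lj}|\le1$ and each $z_{lj}$ is readable with norm $A$ during the stage. Then a relaxed network performs the stage at cost at most
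$$K^{-3}A^2\sum_{l,j}|c_{lj}|.\tag{VI.1}$$

In particular, one short stage ending at time $T$, with $w_0$ as the reading vector, outputs any prescribed finite combination of sigmoids of affine functions. Lemma VI.1 and Cybenko's theorem [23] show that $\mathscr F$ is dense in $C(\mathcal X)$, for every $d$ and every fixed $T,\nu$. This is the fact used in Section V-D; compare [2].

### C. A large separated family

Assume the hypotheses of (iii). Since all affine functions are readable, an affine change of coordinates lets us suppose that $[0,1]^d\subset\mathcal X$. Let $\omega$ be a large power of $4$, and put
$$K=\omega^{d-1},\qquad n=K^{5/2},\qquad K_1=\log_2K,\qquad K_2=K,\qquad K_3=\lceil n^{2/3}\rceil .$$

Divide $[0,1]^{d-1}$ into $K$ equal cubes, and let $Q_j$ be the concentric cubes of side $1/(2\omega)$. Index them by $j\in\{0,1\}^{K_1}$, using the binary digits of their grid coordinates. Let $P$ be uniform on $\bigcup_jQ_j\times[0,1]$, and let $j(\xi)$ be the index of the cell containing $\xi$.

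An error is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly on the support of $P$. All weights and normalizing factors below are polynomially bounded, so negligible errors remain negligible.

We shall twice approximate a bounded step function with $J$ jumps, at points whose distance from the jumps is at least $\Delta$. For a jump at $y_0$, use a multiple of $\sigma(\Delta^{-1}(y-y_0)\log^2n)$. For the constant term, use a multiple of $\sigma(1)$. The coefficients have absolute sum $O(J+1)$, and the error is $O(Je^{-\log^2n})$.

We perform three consecutive stages ending at time $T$. Stage $i$ has $K_i$ channels in $V_i$. Since $K_1\le K_2\le K_3$, each later stage lies in the reading interval of the preceding one. For large $n$, all three lie in $[T/2,T]$. In each stage, a factor $\log^{-C}n$ will make the coefficient sums at most $1$ and the cost at most $R^2/3$.

*1) Binary digits.* Each digit of $j(\xi)$ is a step function of one coordinate, with at most $\omega$ jumps and $\Delta=1/(4\omega)$. Store its approximation, multiplied by $\omega^{-3}\log^{-C}n$. By (VI.1), the cost is as required. Up to negligible error, any sum of distinct digits is now readable with norm $\lessapprox\omega^3\le K$. This is where $d\ge4$ is used.

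*2) Walsh functions.* For $l\in\{0,1\}^{K_1}$, the function $(-1)^{l\cdot j(\xi)}$ is a step function of a sum of digits. It has at most $K_1$ jumps, and we may take $\Delta=1/4$. Store the approximations of these $K$ functions, multiplied by $\log^{-C}n$. The cost is as required, because $K^{-3}\cdot K^2\cdot K=1$.

By Parseval's identity, the Walsh coefficients of any $\epsilon:\{0,1\}^{K_1}\to\{\pm1\}$ have Euclidean norm $1$. Thus $\epsilon(j(\xi))$ is readable, up to negligible error, with norm $\lessapprox K^{5/2}=n$.

*3) Ridges with a separate sign in each cell.* Put $\psi(y)=\sigma(y+\frac18)-\sigma(y-\frac18)$. For $\epsilon=\pm1$,
$$\sigma(y+\epsilon/8)-\sigma(y-\epsilon/8)=\epsilon\,\psi(y).$$
Let $a\in\mathbb R^d$ and $b\in\mathbb R$ be bounded. Up to negligible error, the function
$$\epsilon(j(\xi))\,\psi(n(a\cdot\xi-b))\tag{VI.2}$$
is then a combination of neurons whose arguments are readable with norm $\lessapprox n$, and whose coefficients have absolute sum at most $2$. By convexity, the same holds for $\epsilon$ with values in $[-1,1]$.

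Let
$$\mathcal A=\Big\{(a',1):a'\in\tfrac{2\omega}n\{1,\dots,n/\omega\}^{d-1}\Big\},\qquad|\mathcal A|=n^{d-1}/K.$$
Consider arrays $\epsilon=(\epsilon_{j,a,k})$ with $a\in\mathcal A$ and $0\le k<n$. They have $M=n^d$ entries. Define
$$q_{j,a}(b)=\sum_k\frac{\epsilon_{j,a,k}}n\sum_{l=n}^{2n-1}\cos2\pi l\Big(b-\frac kn\Big),\qquad\Phi_\epsilon(\xi)=\frac1{|\mathcal A|}\sum_{a\in\mathcal A}\int_{\mathbb R}q_{j(\xi),a}(b)\,\psi(n(a\cdot\xi-b))\,db .$$

For sign arrays, the usual bound on the Dirichlet kernel gives $|q_{j,a}|\le C\log n$. Restricting the integral to $|b|\le2d+1$ causes a negligible error, and so does replacing it by a sufficiently fine Riemann sum. Hence $\Phi_\epsilon/(C\log n)$ is, up to negligible error, a convex combination of functions (VI.2).

Store this combination, multiplied by $\log^{-C}n$, in a single channel of the third stage. The cost is as required, because $K_3^{-3}n^2\le1$. The stored function is readable at time $T$ with norm $CK_3^{5/2}\le Cn^{5/3}$, by a vector orthogonal to $1$. Rescale this vector to obtain $w_0$, and apply Lemma VI.1. We obtain hypotheses $h_\epsilon\in\mathscr F(R)$, for $\epsilon\in\{\pm1\}^M$, such that
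$$h_\epsilon=n^{-5/3}(\log n)^{-C_1}\Phi_\epsilon+\text{a negligible error},\tag{VI.3}$$
with a fixed constant $C_1$.

*4) Distances.* The Fourier transform of $\psi$ is $\hat\psi(y)=2\pi\sin(y/8)/\sinh(\pi y)$, which is positive on $[2\pi,4\pi]$. Put $\hat\epsilon_{j,a,l}=\sum_k\epsilon_{j,a,k}e^{-2\pi ilk/n}$. On $Q_j\times[0,1]$,
$$\Phi_\epsilon(\xi)=\frac1{|\mathcal A|n^2}\operatorname{Re}\sum_{a\in\mathcal A}\sum_{l=n}^{2n-1}\hat\psi(2\pi l/n)\,\hat\epsilon_{j,a,l}\,e^{2\pi il\,a\cdot\xi}.$$

Integration in the last coordinate makes the terms with different $l$ orthogonal. It also shows that taking the real part halves the squared norm. For fixed $l$, the exponentials are distinct characters, with period $n/(2\omega l)$ in each of the other coordinates. The side of $Q_j$ lies between one and two periods, so Parseval's identity holds on $Q_j$ up to constant factors.

Since $\sum_l|\hat\epsilon_{j,a,l}|^2=n\sum_k\epsilon_{j,a,k}^2$, every real array satisfies
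$$\|\Phi_\epsilon\|_{L_2(P)}^2\asymp\frac{|\epsilon|^2}{K|\mathcal A|^2n^3}=Kn^{-d-1}\frac{|\epsilon|^2}M .$$
The map $\epsilon\mapsto\Phi_\epsilon$ is linear, and $K=n^{2/5}$. By (VI.3) and the Varshamov–Gilbert bound, there are at least $e^{M/8}$ hypotheses $h_\epsilon$ whose mutual distances are all of order
$$\gamma_n=n^{-d/2-5/3-1/2+1/5}(\log n)^{-C_1}=M^{-1/p}(\log n)^{-C_1}.$$
Consecutive admissible values of $n$ have a bounded ratio. This proves the lower bound in Theorem V.2. ∎

### D. Proof of Theorem V.1 (iii)

For large $n$, (VI.3) gives $|h_\epsilon|\le1/2$ on the support of $P$. Let $\mathcal D_\epsilon$ draw $\xi\sim P$ and then a label in $\{\pm1\}$ with mean $h_\epsilon(\xi)$. Within the separated family, the Kullback–Leibler divergence between any two of the laws $\mathcal D_\epsilon^m$ is at most $Cm\gamma_n^2$.

Take the least admissible $n$ for which this quantity is at most $M/32$. Then $\gamma_n^2\asymp M/m$, so that $m^{-r}\lessapprox\gamma_n^2$. By Fano's inequality, for every learner there is an $\epsilon$ such that $\|A(S)-h_\epsilon\|_{L_2(P)}\ge c\gamma_n$ with probability at least $1/2$. Finally,
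$$L_{\mathcal D_\epsilon}(A(S))-L_{\mathcal D_\epsilon}(h_\epsilon)=\|A(S)-h_\epsilon\|_{L_2(P)}^2 .\qquad∎$$

## VII. Conclusion

We have replaced the qualitative learnability theorem of [1] by explicit rates. For the sigmoid network with $d\ge4$, we have determined the exponents of both the metric entropy and the minimax excess risk. For the input dimensions $8$ and $59$ used in the experiments of [1], the risk exponents are $179/299$ and $16/31$.

The exact exponent for $d\le3$, the exact exponent for other activations, and the powers of the logarithms remain open. The lower bound concerns the worst case over a ball of weights, and individual hypotheses may be easier to learn. We have not optimized the constants, and we make no claim that the learner is computationally efficient.
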